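# Sharp perturbation thresholds for iterated Bayes maps on long time series

Claude

*Autonomous unpublished manuscript*

**For a fixed dataset, the perturbed Bayes map behind the IF2 iterated filtering algorithm has a limit that concentrates at the maximum likelihood as the perturbation scale $\sigma$ tends to zero. We determine how small $\sigma$ must be relative to the number of observations, $N$, for reflected random walk perturbations on a box. If the extended log likelihood is Lipschitz, uniformly in $N$, then $\sigma=o(N^{-3/2})$ makes the loss of log likelihood vanish for arbitrary data, and this rate cannot be improved. We then consider Gaussian perturbations, stationary geometrically mixing data, and smooth uniformly mixing models with a unique nondegenerate interior optimum. There we obtain the limit law of the parameter swarm at every rate $\sigma\to0$. The loss has exact order $N\sigma$, and for a correctly specified model the swarm mean is efficient if and only if $N\sigma\to0$. This limit law also holds for the particle algorithm, given sufficiently many iterations and a number of particles polynomial in the total number of filtering steps.**

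iterated filtering | maximum likelihood | asymptotic efficiency | particle filter

The IF2 algorithm of Ionides et al. (1) fits a partially observed Markov process (POMP) model by filtering the same data many times while the parameters follow a random walk. It is a perturbed form of data cloning (2). The main result of ref. 1, its theorem 2, says that the limiting parameter density concentrates where the likelihood is nearly maximal as the step size $\sigma$ tends to zero. That theorem fixes the dataset and gives no rate. Since a perturbation is added at every observation, the meaning of a small $\sigma$ must depend on the length $N$ of the series.

Chen et al. (3), building on Gerber and Douc (4), proved convergence to the maximum likelihood estimate (MLE) for iterated filtering with decreasing perturbations. Wheeler et al. (5) extended this to panel models. These results also fix the dataset, and the particle error bounds of ref. 3 have constants whose growth is not quantified. Time-uniform particle bounds, such as those of Del Moral and Gerber (6), have constants that depend on the filtering model, which here changes with $N$ and $\sigma$.

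The closest large-sample result is due to Müller and Petalas (7). They showed that inference on a moderately drifting parameter reduces asymptotically to a linear Gaussian model for the scores. Their regime corresponds to one pass through the data with $\sigma$ of order $1/N$, and our local approximation is of the same kind. For IF2 one must also treat repeated use of the same observations, control the whole parameter space over arbitrarily many passes, and allow $N\sigma$ to tend to zero or infinity. A swarm width of $\sqrt\sigma$ is familiar from the Gaussian calculation in the supplement of ref. 1 and from semiclassical analysis of selection–mutation models (8).

We find two sharp thresholds: $N^{-3/2}$ for arbitrary data and $N^{-1}$ for stationary data. The first needs a Lipschitz condition. The second needs smoothness, mixing and identifiability conditions that ref. 1 does not impose.

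> **Significance**
>
> Iterated filtering adds artificial noise to parameters in order to estimate them. This noise makes the algorithm discount the early part of a time series, and further iteration does not undo the discounting. For smooth, identifiable and rapidly mixing models, we calculate the resulting loss of statistical efficiency and show when it disappears. For Lipschitz models with arbitrary data, a smaller noise level is sufficient and can be necessary.

## The Algorithm and Three Questions

A POMP model has a latent Markov chain $X_{0:N}$, observations $Y_{1:N}$ with recorded values $y^*_{1:N}$, and a parameter $\theta$. We take $\theta$ in a compact box $\Theta\subset\mathbb R^d$ with nonempty interior. The extended likelihood is

$$
\breve\ell(\theta_{0:N})=\int f_{X_0}(x_0;\theta_0)\prod_{j=1}^N f_{X_j|X_{j-1}}(x_j|x_{j-1};\theta_j)\,f_{Y_j|X_j}(y_j^*|x_j;\theta_j)\,dx_{0:N}.
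$$

The likelihood is $\ell(\theta)=\breve\ell(\theta,\dots,\theta)$, and $\hat\theta$ denotes a maximizer. We measure error by the *deficit*

$$
D(\theta)=\log\ell(\hat\theta)-\log\ell(\theta).
$$

Likelihood ratio tests and profile intervals need $D$ itself to be small, so we do not divide it by $N$.

IF2 maintains $J$ particles $(\theta,x)$, whose initial parameters are independent draws from a density $f$. A pass begins by perturbing each $\theta$ and drawing $x$ from $f_{X_0}(\cdot\,;\theta)$. At each observation, the algorithm then perturbs $\theta$, advances $x$, and resamples multinomially with the measurement density as weight. A pass thus has $n=N+1$ steps. There are $M$ passes, and $\sigma$ is the same in all of them, as in the theory of ref. 1.

A perturbation replaces $\theta$ by $\mathcal R(\theta+\sigma Z)$, where $\mathcal R:\mathbb R^d\to\Theta$ reflects repeatedly in the faces of the box. The coordinates of $Z$ are independent and symmetric, with $\mathbb Ee^{aZ_i}\le e^{a^2/2}$ for all real $a$. They are either standard Gaussian or have bounded, compactly supported densities that are bounded away from zero near the origin. By symmetry, successive perturbations can be realized as

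$$
\theta_t=\mathcal R(\theta_0+\sigma W_t),\qquad W_t=Z_1+\dots+Z_t, \tag{1}
$$

where $Z_1,Z_2,\dots$ now denote independent copies of $Z$. The map $\mathcal R$ is 1-Lipschitz.

Put $L_k=\prod_{i=1}^k\breve\ell(\theta_{(i-1)n+1:in})$. The perturbed Bayes map $T_\sigma$, which one pass approximates, satisfies $\int\psi\,T_\sigma^kf=\mathbb E[L_k\psi(\theta_{kn})]/\mathbb EL_k$ when $\theta_0\sim f$. Theorem 1 of ref. 1 gives a positive density $f_\sigma$ such that $T_\sigma^Mf\to f_\sigma$ in $L^1$ for every $f$. For these perturbations, the proof of that convergence uses only that $\breve\ell$ is bounded above and away from zero, which holds throughout this paper. Since $f_\sigma$ is a fixed point, there is a $\lambda>0$ with

$$
\lambda^k\int\psi f_\sigma=\mathbb E\big[L_k\,\psi(\theta_{kn})\big]\qquad\text{when }\theta_0\sim f_\sigma . \tag{2}
$$

We ask three questions.

(Q1) Which $\sigma$ make $D$ small under $f_\sigma$, whatever the data?

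(Q2) For stationary data, what is the limit of $T^M_\sigma f$ as $N$ grows, and when does it give an efficient estimator?

(Q3) Does IF2 reach this limit at a cost polynomial in $N$?

## Convergence for Arbitrary Data

We use a quantitative counterpart of the continuity conditions B3 and B6 of ref. 1.

(C1) $\breve\ell>0$, and $|\log\breve\ell(\theta_{0:N})-\log\breve\ell(\theta'_{0:N})|\le\Lambda\sum_{j=0}^N|\theta_j-\theta_j'|$ for some $\Lambda>0$.

If the model's log densities are uniformly Lipschitz in $\theta$, then C1 holds with $\Lambda$ independent of $N$ and of the data. The latent process need not mix, and the MLE may be nonunique or on the boundary.

**Theorem 1.** *Assume C1 and $\Lambda\sigma\le1$, and put $\alpha=(N+1)(d\Lambda\sigma)^{2/3}$. For every integer $k\ge1$,*

$$
\int e^{kD(\theta)}f_\sigma(\theta)\,d\theta\le\exp\{7k\alpha+(k\alpha)^3\}. \tag{3}
$$

*In particular, $\int Df_\sigma\le7\alpha+\alpha^3$. For fixed $d$ and $\Lambda$, this tends to zero uniformly in the data when $N^{3/2}\sigma\to0$.*

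**Proof.** We first bound $\lambda$ from below. Let $r^2\ge2$ and $q=\lfloor r^2/2\rfloor\ge r^2/4$. Consider one coordinate of $W$, currently in $[-r,r]$. By Kolmogorov's inequality and symmetry, with probability at least $1/4$ it stays within $r$ of its current value for $q$ steps and its net displacement is directed toward the origin. It then ends in $[-r,r]$. Repeating this gives

$$
\mathbb P\Big[\max_{t\le H}\|W_t\|_\infty\le2r\Big]\ge4^{-d}e^{-6dH/r^2}. \tag{4}
$$

Take $\psi=1$ and $H=kn$ in Eq. **2**. Restrict the expectation to this event and to $|\theta_0-\hat\theta|\le\eta$, and apply C1. Letting $k\to\infty$ and then $\eta\to0$, with $r=2d^{1/6}(\Lambda\sigma)^{-1/3}$, gives

$$
\log\lambda\ge\log\ell(\hat\theta)-n\big(2\sqrt d\,\Lambda\sigma r+6d/r^2\big)=\log\ell(\hat\theta)-5.5\,\alpha. \tag{5}
$$

Next, fix $k$ and take $\psi=\ell^{-k}$ in Eq. **2**. By C1 and convexity,

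$$
\lambda^k\int\ell^{-k}f_\sigma\le\mathbb E\exp\Big\{\Lambda\sigma\sum_{t=1}^H|W_H-W_t|\Big\}\le\max_{t\le H}\mathbb E\,e^{\Lambda\sigma H|W_t|}.
$$

Put $y=\Lambda\sigma H^{3/2}$. For each coordinate $i$ and each $p\ge1$, Jensen's inequality and the sub-Gaussian bound give

$$
\log\mathbb E\,e^{\Lambda\sigma H|W_{t,i}|}\le p^{-1}\log2+py^2/2 .
$$

With $p=\max(1,1/y)$, this is at most $1.2y+y^2/2$. The coordinates are independent and $dy=(k\alpha)^{3/2}$. Together with Eq. **5**, this yields

$$
\log\int e^{kD}f_\sigma\le5.5\,k\alpha+1.2\,(k\alpha)^{3/2}+(k\alpha)^3/2 .
$$

Eq. **3** follows from $z^{3/2}\le(3z+z^3)/4$. The bound on the mean is Jensen's inequality with $k=1$. ∎

For fixed data and $z>0$, take $k$ to be the integer nearest $(z/3\alpha^3)^{1/2}$. Eq. **3** then shows that $f_\sigma$ gives $\{D>z\}$ mass $O(e^{-c/\sigma})$ for some $c>0$. This is the mass that tends to zero in theorem 2 of ref. 1.

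## Demonstration That the Exponent 3/2 Is Sharp

Above the threshold of Theorem 1, the swarm can concentrate where the likelihood is smallest. A moving parameter can profit from oscillations in the data that cancel for every constant parameter. The mechanism resembles the effective potential of Kapitza's vibrating pendulum.

**Theorem 2.** *There is a smooth model with $d=1$, satisfying C1 with $\Lambda$ independent of $N$, that has the following property under Gaussian perturbations. Whenever $N\ge600$ and $n\sigma\le1/2$, there are data for which $f_\sigma$ gives mass at least $1-3e^{-\sigma n^2/1600}$ to the set of minimizers of $\ell$, and $D=\sigma^2n^3/400$ on that set.*

**Proof.** Let $\Theta=[0,5]$. Choose a smooth $g_1$ with $|g_1|\le1$ that vanishes on $[0,2]$ and equals $\theta-4$ for $|\theta-4|\le3/4$. Choose a smooth $g_2\ge0$ with maximum 1 that vanishes outside $[0,1]$. The observations are independent, with density

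$$
\tfrac1{20}\exp\{y_1g_1(\theta)+y_2g_2(\theta)\}\quad\text{on }[-1,1]\times[0,1],
$$

and with the remaining mass spread uniformly over a disjoint square. We drop the factor $1/20$, which does not affect $f_\sigma$.

Put $h=\sigma^2n^3/400$ and $y_j^*=(\sin(2\pi j/n),\,h/N)$. Then $\log\ell=hg_2$, so every point outside $[0,1]$ minimizes $\ell$ and has $D=h$.

Let $b_t=\sin\{2\pi(t-1)/n\}$ for $t\ge1$, let $b_0=0$, and put $a=\sigma^2n^2/(4\pi^2)<1/4$. Over $H=kn$ steps,

$$
\sum b_t=0,\qquad\sum b_t^2=kn/2,\qquad\sum(b_t-b_{t-1})^2\le2\pi^2k/n .
$$

Take $\psi=1$ in Eq. **2**. Restrict to $|\theta_0-4|\le1/4$ and $\max_{t\le H}|\sigma W_t-ab_t|\le1/4$, and translate the Gaussian path $\sigma W_t$ by $ab_t$. The log weight plus the log density of this change of measure is at least $k\{an/2-\pi^2a^2/(\sigma^2n)\}$ plus a linear function of the translated path. The translated event is symmetric, so Jensen's inequality removes the linear term. Applying Eq. **4** with $r=1/(8\sigma)$ and letting $k\to\infty$ gives

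$$
\log\lambda\ge\frac{\sigma^2n^3}{16\pi^2}-384\,\sigma^2n\ge2h .
$$

Now take $k=\lfloor1/(2\sigma n)\rfloor\ge1/(4\sigma n)$, so that $\sigma H\le1/2$. Every path has $L_k\le e^{kh+H}$. A path ending in $[0,1]$ has $L_k\le e^{kh}$ unless $\max_t\sigma|W_H-W_t|>1$. That event has probability at most $2e^{-1/(2\sigma^2H)}\le2e^{-2H}$. Eq. **2** therefore gives

$$
\int_0^1f_\sigma\le3e^{kh}\lambda^{-k}\le3e^{-kh}\le3e^{-\sigma n^2/1600}.\qquad∎
$$

## Convergence for Stationary Data

From now on the perturbations are Gaussian, and $f$ is a fixed density bounded above and away from zero. We assume the following.

(C2) The transition and measurement densities do not depend on time. The initial and transition densities are taken with respect to a probability measure $\nu$ on the latent space $\mathbb X$. All three densities lie in $[\epsilon,\epsilon^{-1}]$ for some $\epsilon\in(0,1)$ and have uniformly bounded continuous $\theta$-derivatives up to order three.

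(C3) The data are a stretch of a stationary sequence $\{Y_j\}_{j\in\mathbb Z}$ whose $\varphi$-mixing coefficients decay geometrically. The function $l(\theta)=\lim N^{-1}\mathbb E\log\ell(\theta)$ has a unique maximizer $\theta^*$, interior to $\Theta$, and $I=-\nabla^2l(\theta^*)$ is positive definite.

The existence and smoothness of $l$ are shown in *SI Text, Fluctuations of the Data*, as is the existence of $\Gamma=\lim N^{-1}\operatorname{Var}\nabla\log\ell(\theta^*)$. The model may be misspecified. If the data follow the stationary model at $\theta^*$, then the mixing in C3 follows from C2 by Doeblin's condition, and the information identity gives $\Gamma=I$ (9).

Write $A=I^{1/2}$, with eigenvalues $a_1,\dots,a_d$. For $\omega\in[0,\infty]$, define a process $\{V(r),r\ge0\}$ from a Brownian motion $B^\Gamma$ with covariance $\Gamma$ per unit time:

- If $\omega=0$, then $V=0$.
- If $0<\omega<\infty$, then $V(r)=B^\Gamma(r)-(r/\omega)B^\Gamma(\omega)$ on $[0,\omega]$, extended with period $\omega$.
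- If $\omega=\infty$, then $V=B^\Gamma$.

The periodicity reflects the reuse of the data. Set

$$
\zeta=\int_0^\infty e^{-Ar}V(r)\,dr. \tag{6}
$$

**Theorem 3.** *Assume C2 and C3. Let $N\to\infty$ with $\sigma\to0$, $N\sigma\to\omega\in[0,\infty]$ and $MN\sigma\to\infty$. The value $M=\infty$ is allowed, with $T^\infty_\sigma f=f_\sigma$. Let $\pi_N$ be the law of $\sigma^{-1/2}(\theta-\hat\theta)$ under $T_\sigma^Mf$, given the data. Then*

$$
\pi_N\Rightarrow\operatorname{Normal}(\zeta,A^{-1}) \tag{7}
$$

*as random probability measures in the quadratic Wasserstein metric. If $\omega<\infty$, this holds jointly with $\sqrt N(\hat\theta-\theta^*)\Rightarrow\operatorname{Normal}(0,I^{-1}\Gamma I^{-1})$, and the latter limit is independent of $\zeta$.*

The proof is in *SI Text*. It establishes two-sided Gaussian bounds for the filtering kernel over blocks of about $1/\sigma$ steps. These bounds confine the swarm uniformly in $M$, after which the final blocks converge to a Kalman–Bucy filter driven by $V$.

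Let $\mathcal L(z)=\coth z-1/z$, with $\mathcal L(0)=0$ and $\mathcal L(\infty)=1$.

**Corollary 1.** *In the setting of Theorem 3, let $\tilde\theta$ be a draw from $T^M_\sigma f$, and let $\bar\theta$ and $S$ be the mean and covariance of this density.*

*(i) $D(\tilde\theta)/(N\sigma)\Rightarrow\frac12|A\zeta+A^{1/2}Z|^2$, where $Z$ is standard normal and independent of $\zeta$. Hence $D(\tilde\theta)\to0$ in probability if and only if $\omega=0$. If $\Gamma=I$, then*

$$
\frac{D(\tilde\theta)}{N\sigma}\Rightarrow\frac12\sum_{i=1}^da_i\Big\{1+\frac12\mathcal L\Big(\frac{\omega a_i}2\Big)\Big\}Z_i^2 . \tag{8}
$$

*(ii) Suppose $\Gamma=I$. If $\omega=0$, then $\sqrt N(\bar\theta-\theta^*)\Rightarrow\operatorname{Normal}(0,I^{-1})$. If $0<\omega<\infty$, the limit is centered normal with the strictly larger covariance*

$$
I^{-1}\,(\omega A/2)\coth(\omega A/2). \tag{9}
$$

*If $\omega=\infty$, then $\sqrt N|\bar\theta-\theta^*|\to\infty$ in probability.*

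*(iii) For every $\omega$, $(S/\sigma)^2\to I^{-1}$ in probability.*

**Proof.** By Lemma S1 and Eq. **S4**, $D(\hat\theta+\sqrt\sigma u)/(N\sigma)\to|Au|^2/2$ in probability, locally uniformly in $u$. Eq. **7** then gives the first limit, which is almost surely positive and finite. Eq. **7** also gives $\sigma^{-1/2}(\bar\theta-\hat\theta)\Rightarrow\zeta$ and $S/\sigma\to A^{-1}$, proving *iii*.

Let $\Gamma=I$ and work in an eigenbasis of $A$. The coordinates of $\zeta$ are independent centered normals. For $0<\omega<\infty$, integration by parts gives $\zeta_i=(1-e^{-a_i\omega})^{-1}\int_0^\omega e^{-a_ir}db(r)$, where $b$ is a standard Brownian bridge on $[0,\omega]$. Since $\operatorname{Var}\int g\,db=\int g^2-\omega^{-1}(\int g)^2$,

$$
\operatorname{Var}\zeta_i=\frac{\coth(\omega a_i/2)}{2a_i}-\frac1{\omega a_i^2}=\frac{\mathcal L(\omega a_i/2)}{2a_i}.
$$

The last expression is also correct for $\omega=0$ and $\omega=\infty$. This proves Eq. **8**.

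Finally,

$$
\sqrt N(\bar\theta-\theta^*)=\sqrt N(\hat\theta-\theta^*)+\sqrt{N\sigma}\,\sigma^{-1/2}(\bar\theta-\hat\theta).
$$

For $\omega<\infty$, the limiting variances are $a_i^{-2}+\omega\operatorname{Var}\zeta_i$, as claimed. For $\omega=\infty$, the first term is tight by Lemma S2 and $\zeta\ne0$ almost surely. ∎

This completes the answer to Q1. For Gaussian perturbations with $\sigma\to0$, the mean deficit vanishes for all data and all models satisfying C1 with bounded $\Lambda$ if and only if $N^{3/2}\sigma\to0$. Necessity follows from Theorem 2 along subsequences with $n\sigma\le1/2$, and from Corollary 1 along the others.

It remains to answer Q3. The proof of the Monte Carlo bound in ref. 1 uses mixing constants that are exponentially small in $N$. The block estimates give a polynomial bound.

**Theorem 4.** *In the setting of Theorem 3, let $M$ be finite and let $\Theta_1^M,\dots,\Theta_J^M$ be the output of IF2. There is a constant $p$, depending only on the model, the law of the data and $f$, with the following property. With probability tending to one over the data, for all $J$ and all bounded measurable $\psi$,*

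$$
\mathbb E\bigg[\Big|\frac1J\sum_{j=1}^J\psi(\Theta_j^M)-\int\psi\,T_\sigma^Mf\Big|\ \bigg|\ Y_{1:N}\bigg]\le\frac{(MN)^p\sup|\psi|}{\sqrt J}. \tag{10}
$$

*If $J\ge(MN)^{2p+3}$, then Theorem 3 and Corollary 1 hold with the empirical distribution of the output in place of $T^M_\sigma f$.*

The proof is in *SI Text, Proof of Theorem 4*. For example, take $\sigma=1/(N\log N)$, $M=\lceil\log^2N\rceil$ and $J=\lceil N^{2p+4}\rceil$. For a correctly specified model satisfying C2 and C3, the mean of the IF2 output is then an efficient estimator, computed with polynomially many simulator calls. The function $l$ may have other local maxima.

## Discussion

Under C2 and C3, the relevant tuning quantities are the numbers $N\sigma a_i$. For a correctly specified model, Eq. **9** says that the asymptotic efficiency of the swarm mean in the $i$th principal direction is $\tanh(\omega a_i/2)/(\omega a_i/2)$. The relative loss is greatest in the best identified directions, and it persists when $M=\infty$. Part *iii* of Corollary 1 shows that the swarm nevertheless recovers the information matrix. In data cloning, the swarm covariance is proportional to $I^{-1}$ (2). With perturbations, its square plays that role.

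The results have limits. Condition C2 is a strong mixing assumption, and we make no claim that it covers the cholera model of ref. 1. We have not treated cooling within a run or a growing parameter dimension. The thresholds for $\sigma$ are sharp, but the exponent $p$ depends on the model and has not been optimized.

# Supporting Information

## SI Text

We assume the hypotheses of Theorem 3 and take $N$ large. The constants $C,c>0$ and $\rho\in(0,1)$ may change from line to line. They depend only on the model, the law of the data and $f$.

## Reduction to an Additive Functional

Place the passes end to end, with steps $t=1,2,\dots$. Step $t$ has a latent transition density $q_t(x,x';\theta)$ and a weight $g_t(x';\theta)$. At the first step of a pass, $q_t=f_{X_0}(x';\theta)$ and $g_t=1$. At the other steps they are the transition density and the measurement density of the current observation. At time 0 we use a dummy latent state with law $\nu$.

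Let $F_{s,t}(\mu;\theta_{s+1:t})$ be the logarithm of the expected product of the weights at steps $s+1,\dots,t$, for a given parameter path, when the latent state at time $s$ has law $\mu$. For a constant path, write $F_{s,t}(\mu;\theta)$ and

$$
l_t^{s,\mu}(\theta)=F_{s,t}(\mu;\theta)-F_{s,t-1}(\mu;\theta),\qquad l_t=l_t^{0,\nu}.
$$

The sequence $l_t$ has period $n$, and its sum over a pass is $\log\ell$. The first lemma is a standard forgetting property of filters and their derivatives (9, 10), which we prove in the form needed.

**Lemma S1.** *Uniformly in the data and in $\mu$, $\|l_t\|_{C^3}\le C$ and $\|l_t^{s,\mu}-l_t\|_{C^2}\le C\rho^{t-s}$.*

**Proof.** Regard log prediction densities modulo constants, with the oscillation $\sup v-\inf v$ as norm. They satisfy $v_{t+1}=\Psi_t(\theta,v_t)$, where

$$
\Psi_t(\theta,v)(x')=\log\int e^{v(x)}g_t(x;\theta)\,q_{t+1}(x,x';\theta)\,\nu(dx).
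$$

The derivative of $\Psi_t$ in $v$ is a Markov kernel. It dominates $\epsilon^2$ times the probability measure proportional to $e^vg_t\,d\nu$, so its norm is at most $1-\epsilon^2$. Every derivative of $\Psi_t$ in $(\theta,v)$ of order one to three is a sum of joint cumulants of the directions and of derivatives of $\log g_t$ and $\log q_{t+1}$. These derivatives are therefore bounded uniformly in $v$.

The starting function $\log\int q_{s+1}(x,\cdot\,;\theta)\mu(dx)$ has bounded $\theta$-derivatives up to order three. By the chain rule, $\partial^kv_{t+1}$ is a contraction of $\partial^kv_t$ plus terms involving lower derivatives. Induction on $k$ bounds $\partial^kv_t$ for $k\le3$, uniformly in $t$.

For two such solutions, let $\delta_t^k$ be the norm of the difference of their $k$th derivatives. Then

$$
\delta_{t+1}^k\le(1-\epsilon^2)\delta_t^k+C\sum_{i<k}\delta_t^i,\qquad k\le2,
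$$

so these differences decay geometrically. Finally, $l_t=\log\int e^{v_t}g_t\,d\nu-\log\int e^{v_t}d\nu$. As a function of $(\theta,v_t)$, this is bounded together with its derivatives up to order three. ∎

It follows that $e_{s,t}(\mu,\theta)=F_{s,t}(\mu;\theta)-\sum_{i=s+1}^tl_i(\theta)$ is bounded in $C^2$, uniformly in $s$, $t$ and $\mu$. Given a path $\theta_{s:t}$, let $\mu_i$ be the latent filtering law at time $i$, started from $\mu_s=\mu$. Then

$$
F_{s,t}(\mu;\theta_{s+1:t})=\sum_{i=s+1}^tl_i(\theta_i)+e_{s,t}(\mu,\theta_s)+\sum_{i=s+1}^t\big\{e_{i-1,t}(\mu_{i-1},\theta_i)-e_{i-1,t}(\mu_{i-1},\theta_{i-1})\big\}. \tag{S1}
$$

To see this, compare the path frozen from time $i$ with the path frozen from time $i-1$. Their values of $F_{s,t}$ differ by $F_{i-1,t}(\mu_{i-1};\theta_i)-F_{i-1,t}(\mu_{i-1};\theta_{i-1})$. Summing over $i$ and telescoping gives Eq. **S1**. In particular, $F^-\le F_{s,t}\le F^+$, where

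$$
F^\pm=\sum_{i=s+1}^tl_i(\theta_i)\pm C\Big(1+\sum_{i=s+1}^t|\theta_i-\theta_{i-1}|\Big). \tag{S2}
$$

## Fluctuations of the Data

Apply the proof of Lemma S1 to filters for $\{Y_j\}_{j\in\mathbb Z}$ started increasingly far in the past. The conditional log likelihood of $Y_j$ converges in $C^2$ to a stationary limit $\bar l_j$. This limit is within $C\rho^i$ of a function of $Y_{j-i:j}$, and $\|l_{j+1}-\bar l_j\|_{C^2}\le C\rho^j$ for $0\le j\le N$. Thus $l=\mathbb E\bar l_0$, and $l$ has Lipschitz second derivatives.

We use Gordin's martingale approximation (11). Fix $\theta$ and a partial derivative $\partial$ of order at most two, and put $U_j=\partial(\bar l_j-l)(\theta)$. Let $\mathcal F_j$ be the filtration of the data. By $\varphi$-mixing, $\|\mathbb E[U_{j+i}|\mathcal F_j]\|_\infty\le C\rho^i$. Hence $R_j=\sum_{i\ge1}\mathbb E[U_{j+i}|\mathcal F_j]$ is bounded, and $U_j+R_j-R_{j-1}$ is a bounded, stationary, ergodic martingale difference sequence.

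Normalized partial sums of such a sequence converge to Brownian motion (12). So the partial sums of $\nabla l_t(\theta^*)$ within a pass satisfy an invariance principle. Its covariance is that of the martingale differences, which equals $\Gamma$.

For an interval $\mathcal I$ of $m$ steps within one pass, put $\Delta_{\mathcal I}=\sum_{t\in\mathcal I}(l_t-l)$. The maximal form of Azuma's inequality gives

$$
\mathbb P\Big[\max_{\mathcal I'\subset\mathcal I}|\partial\Delta_{\mathcal I'}(\theta)|>z\Big]\le Ce^{-cz^2/m}, \tag{S3}
$$

where the maximum is over subintervals. A finite net in $\Theta$ and the bound on third derivatives then give, for each $\eta>0$,

$$
\mathbb P\big[\|\Delta_{\mathcal I}\|_{C^2}>\eta m\big]\le C_\eta e^{-c_\eta m}. \tag{S4}
$$

Write $s_t=\nabla l_t(\hat\theta)$. Say that a variable $\xi$ has *exponential tails* if $\mathbb P[\xi>z]\le Ce^{-cz}$ for all $z>0$.

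**Lemma S2.** *The variable $n|\hat\theta-\theta^*|^2$ has exponential tails. There are a constant $\kappa>0$, events $\Omega_N$ of probability tending to one, and variables $\xi(\mathcal I)\ge1$ with exponential tails, such that the following holds on $\Omega_N$. The MLE is unique and at distance at least $c$ from the boundary. For every interval $\mathcal I$ of $m$ steps, possibly spanning many passes,*

$$
\max_{\mathcal I'\subset\mathcal I}\Big|\sum_{t\in\mathcal I'}s_t\Big|^2\le m\,\xi(\mathcal I),\qquad\sum_{t\in\mathcal I}\{l_t(\theta)-l_t(\hat\theta)\}\le\xi(\mathcal I)-\kappa m|\theta-\hat\theta|^2\quad\text{for all }\theta\in\Theta. \tag{S5}
$$

**Proof.** By C3 and compactness, $l(\theta)\le l(\theta^*)-4\kappa|\theta-\theta^*|^2$ for some $\kappa>0$. First let $\mathcal I$ lie within one pass, and put $G=\max_{\mathcal I'\subset\mathcal I}|\nabla\Delta_{\mathcal I'}(\theta^*)|$. Let $E$ be the event that $\|\nabla^2\Delta_{\mathcal I}\|$ exceeds $2\kappa m$ somewhere on $\Theta$. Taylor's theorem off $E$, and boundedness on $E$, give

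$$
\sum_{t\in\mathcal I}\{l_t(\theta)-l_t(\theta^*)\}\le\xi'-2\kappa m|\theta-\theta^*|^2,\qquad\xi'=\frac{G^2}{4\kappa m}+Cm1_E .
$$

By Eqs. **S3** and **S4**, $\xi'$ has exponential tails. Taking a whole pass and $\theta=\hat\theta$ proves the first assertion.

Put $r=|\hat\theta-\theta^*|$. We have

$$
\Big|\sum_{\mathcal I'}s_t\Big|\le G+Cmr,\qquad\Big|\sum_{\mathcal I}\{l_t(\hat\theta)-l_t(\theta^*)\}\Big|\le Gr+Cmr^2,
$$

and $2|\theta-\theta^*|^2\ge|\theta-\hat\theta|^2-2r^2$. Since $m\le n$, Eq. **S5** holds with $\xi=C(1+\xi'+nr^2)$.

By Eq. **S4**, $n^{-1}\log\ell\to l$ in $C^2$, in probability. Use the Hessian near $\theta^*$ and uniform convergence elsewhere. With probability tending to one, $\hat\theta$ is at distance at least $c$ from the boundary and $D(\theta)\ge\kappa n|\theta-\hat\theta|^2$ on $\Theta$. Call this event $\Omega_N$. On it, a whole pass has score sum zero and satisfies the second inequality of Eq. **S5** with $\xi=0$.

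A general interval consists of identical whole passes and at most two partial passes. The second inequality adds over these pieces. A subinterval score sum reduces to at most two sums, each within one piece. We may therefore take $\xi(\mathcal I)$ to be four times the sum of at most three of the variables already constructed. ∎

## Gaussian Bounds for the Filtering Kernel

We now work on $\Omega_N$. Divide $g_t$ by the constant $e^{l_t(\hat\theta)}$. This changes neither $T_\sigma$ nor IF2, and makes $l_t(\hat\theta)=0$.

Use the coordinate $u=\sigma^{-1/2}(\theta-\hat\theta)$, whose range contains the unit ball. States are written $z=(u,x)$ and $z'=(v,x')$, with reference measure $du\,\nu(dx)$. Let $Q_{s,t}$ be the transition kernel from time $s$ to time $t$, weighted by $g_{s+1}\cdots g_t$. Let $\eta_0$ be the initial law, and let $\eta_t$ be the normalization of $\eta_0Q_{0,t}$. For $M<\infty$ and $H=Mn$, the $u$-marginal of $\eta_H$ is $\pi_N$. Expectations in this section are over the perturbations only.

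**Lemma S3.** *There is a $\delta\in(0,1)$ with the following property. Let $\mathcal I=(s,s+m]$ satisfy $0<\sigma m\le\delta$, and write $Q=Q_{s,s+m}$ and $\xi=\xi(\mathcal I)$. From every starting state $z=(u,x)$,*

$$
\mathbb E\,e^{2F^+}\le e^{C\xi},\qquad Q\big(z,\{|v-u|\le1\}\big)\ge e^{-C(\xi+|u|^2)}. \tag{S6}
$$

*If also $\sigma m\ge\delta/3$, then $Q$ has a density $k$ satisfying, for constants $C_0,c_0>0$,*

$$
\exp\{-C_0(\xi+|u|^2+|v|^2)\}\le k(z,z')\le\exp\{C_0\xi-c_0(|u|^2+|v|^2)\}. \tag{S7}
$$

**Proof.** Number the steps $1,\dots,m$ and use Eq. **1**. Put $h=\sigma m$, $B_t=\sqrt\sigma W_t$, $\bar B=\max_t|B_t|$ and $G=\sqrt\sigma\sum_ts_t\cdot B_t$. We claim that

$$
\Big|\sum_tl_t(\theta_t)-\sum_tl_t(\theta_0)-G\Big|\le Ch\bar B(|u|+\bar B). \tag{S8}
$$

The Hessian bound gives

$$
|l_t(\theta_t)-l_t(\theta_0)-s_t\cdot(\theta_t-\theta_0)|\le C\sigma\bar B(|u|+\bar B).
$$

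If $\theta_t-\theta_0\ne\sqrt\sigma B_t$, then the unreflected walk is outside $\Theta$, so $\sqrt\sigma(|u|+\bar B)\ge c$. The discrepancy is then at most $2\sqrt\sigma\bar B\le C\sigma\bar B(|u|+\bar B)$. Summing over $t$ proves Eq. **S8**.

By Eq. **S5** and the Hessian bound, $-C(\xi+|u|^2)\le\sum_tl_t(\theta_0)\le\xi-\kappa h|u|^2$. With Eq. **S2**, this gives

$$
\begin{aligned}
F^+&\le C\xi-\kappa h|u|^2/2+G+Ch\bar B^2+C\sigma\textstyle\sum_t|Z_t|,\\
F^-&\ge-C(\xi+|u|^2)+G-Ch\bar B^2-C\sigma\textstyle\sum_t|Z_t| .
\end{aligned}
$$

Condition on $B_m=w$. The walk then has the law of $B_t'+(t/m)(w-B_m')$, where primes denote an unconditioned copy. We treat the three random terms in turn.

- Summation by parts and Eq. **S5** show that $G$ is Gaussian with variance at most $h^2\xi$. Its mean has absolute value at most $\sqrt{h\xi}\,|w|\le\xi+h|w|^2$.
- We have $\bar B\le|w|+2\bar B'$ and $\mathbb P[\bar B'>r]\le2d\,e^{-r^2/(2dh)}$. For any given $C$, $\mathbb Ee^{Ch\bar B'^2}$ is therefore bounded once $\delta$ is small.
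- We have $\sigma\sum|Z_t|\le1+h|w|^2+2\sigma\sum|Z_t'|$. The last term has bounded exponential moments of every fixed order, because $\sigma m\le1$.

Hölder's and Jensen's inequalities now give

$$
\mathbb E[e^{2F^+}|w]\le e^{C\xi-\kappa h|u|^2+Ch|w|^2},\qquad\mathbb E[e^{F^-}|w]\ge e^{-C(\xi+|u|^2+|w|^2)},
$$

with one constant $C$ for all sufficiently small $\delta$. Fix $\delta$ so that also $C\delta^2\le1/4$. Integration over $w\sim\operatorname{Normal}(0,h\,\mathrm{Id})$ gives Eq. **S6**.

For Eq. **S7**, the final latent filtering density lies in $[\epsilon^3,\epsilon^{-3}]$ for every parameter path, so only the density of $v$ needs attention. That density is a sum over the values $w$ for which $u+w$ is reflected to $v$. The term $w=v-u$ gives the lower bound. All these values satisfy $|w|\ge|v-u|$, and they lie in $2^d$ translated lattices with spacing bounded below. The sum is therefore at most $\exp\{C\xi-c|u|^2-c|v-u|^2\}$, which gives the upper bound. ∎

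Call an interval a *block* if its length satisfies $\delta/3\le\sigma m\le\delta$. For small $\sigma$, every interval with $\sigma m\ge\delta/3$ can be partitioned into blocks.

The next lemma propagates Eq. **S7** through any number of blocks. Decomposing paths by their visits to a central set is a familiar device in filter stability (13). Here the central set grows with the distance from the final time, to absorb the random variables $\xi$.

**Lemma S4.** *Let $\Xi\ge1$. For $j=1,\dots,m$, let $k_j$ satisfy Eq. **S7** with $\xi=\Xi j$. Let $p_m$ be a positive function with $\sup p_m\le C\inf p_m$, and define $p_{j-1}(z')=\int p_j(z)k_j(z,z')\,dz$. Then, with constants independent of $m$,*

$$
e^{-C(\Xi+|v|^2)}\le\frac{p_0(z')}{\int p_0}\le e^{C\Xi-c_0|v|^2}. \tag{S9}
$$

**Proof.** Write $p_0(z')$ as an integral over paths $z_m,\dots,z_1,z_0=z'$. For a constant $K$ to be chosen, put $E_j=\{|u|^2\le K\Xi j\}$ and $P_j=\int_{E_j}p_j$ for $j<m$. Let $E_m$ be the whole space and $P_m=\sup p_m$.

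Classify paths by the smallest $i\ge1$ with $z_i\in E_i$. Each intermediate state $z_j$, $1\le j<i$, contributes a factor at most

$$
\int_{E_j^c}e^{-2c_0|u|^2}dz\le Ce^{-c_0K\Xi j}.
$$

The paths of class $i$ therefore contribute at most

$$
P_i\exp\{C\Xi i^2-c_0K\Xi\,i(i-1)/2-c_0|v|^2\}.
$$

For a lower bound on the total mass, keep $z_i$ in $E_i$ and $z_{i-1},\dots,z_0$ in the unit ball. If $i=m$, keep $z_m$ in the unit ball too. This gives

$$
\int p_0\ge P_i\exp\{-C\Xi i^2-C_0K\Xi i\}.
$$

In both displays, $C$ is independent of $K$. Choose $K$ with $c_0K/2=2C+1$. Then

$$
\frac{p_0(z')}{\int p_0}\le e^{-c_0|v|^2}\sum_{i\ge1}e^{\Xi(C'i-i^2)}\le e^{C''\Xi-c_0|v|^2}.
$$

If $m>1$, this upper bound applies to $p_1$ with $2\Xi$ in place of $\Xi$. At least half the mass of $p_1$ therefore lies in $\{|u|^2\le C\Xi\}$. One application of Eq. **S7** gives

$$
p_0(z')\ge e^{-C(\Xi+|v|^2)}\int p_1,\qquad\int p_0\le e^{C\Xi}\int p_1,
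$$

which proves the lower bound. If $m=1$, these two inequalities hold directly with $\sup p_1$ in place of $\int p_1$. ∎

Let $t$ be deterministic with $\sigma t\ge\delta$. Partition $(0,t]$ into blocks $\mathcal I_1,\mathcal I_2,\dots$, numbered backward from $t$. Lemma S4 shows that the density of $\eta_t$ satisfies Eq. **S9** with

$$
\Xi=\max_j\xi(\mathcal I_j)/j. \tag{S10}
$$

By a union bound, this $\Xi$ has exponential tails, uniformly in $t$, $N$ and $\sigma$. No independence between blocks is needed, so they may reuse the same observations.

## Proof of Theorem 3

It suffices to treat finite $M$. For $M=\infty$, choose a finite $M$ so large that $MN\sigma\ge N$ and $\|T^M_\sigma f-f_\sigma\|_1\le\sigma^2$ with probability at least $1-1/N$. Since $|u|^2\le C/\sigma$, the two rescaled laws are asymptotically equal in the Wasserstein metric.

*Step 1: The score path.* Put $H=Mn$ and

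$$
V_N(r)=\sqrt\sigma\sum_{H-\lfloor r/\sigma\rfloor<t\le H}s_t,\qquad G_N(r)=\sigma\sum_{H-\lfloor r/\sigma\rfloor<t\le H}\nabla^2l_t(\hat\theta).
$$

Fix $\tau\ge1$. Eq. **S3**, applied to a whole pass and to the remaining partial pass, together with $\hat\theta\to\theta^*$, gives $G_N(r)\to-rI$ in probability, uniformly on $[0,\tau]$.

Let $\Sigma_j$ be the sum of the last $j\le n$ terms $\nabla l_t(\theta^*)$ of a pass. By Taylor's theorem, Eq. **S3** and Lemma S2, the corresponding sum of the $s_t$ is

$$
\Sigma_j-jI(\hat\theta-\theta^*)+O_P(1),
$$

uniformly in $j$. It vanishes at $j=n$. Hence $\hat\theta-\theta^*=(nI)^{-1}\Sigma_n+O_P(1/n)$, and the sum equals $\Sigma_j-(j/n)\Sigma_n+O_P(1)$.

The invariance principle and periodicity now give $V_N\Rightarrow V$ on $[0,\tau]$, as follows.

- If $\omega=0$, then $\sup|V_N|=O_P(\sqrt{n\sigma})\to0$.
- If $0<\omega<\infty$, the limit is the periodic bridge, which is independent of the limit of $\Sigma_n/\sqrt n$.
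- If $\omega=\infty$, the window lies within the last pass, and $\sqrt\sigma(j/n)\Sigma_n\to0$ in probability, uniformly for $j\le\tau/\sigma$.

For $\omega<\infty$, this convergence is joint with that of $\sqrt N(\hat\theta-\theta^*)$, and the limits are independent.

*Step 2: The final window.* Let $s=H-\lfloor\tau/\sigma\rfloor$, $Q=Q_{s,H}$ and $e(z)=e_{s,H}(\delta_x,\hat\theta+\sqrt\sigma u)$. For a bounded deterministic path $y$ and a standard Brownian motion $B$, define

$$
K_y\psi(u)=\mathbb E\Big[\psi(u+B(\tau))\exp\Big\{y(\tau)\cdot u+\int_0^\tau y(\tau-r)\cdot dB(r)-\frac12\int_0^\tau|A(u+B(r))|^2dr\Big\}\Big].
$$

This kernel is given by the classical Cameron–Martin calculation. Take an eigendirection of $A$ with eigenvalue $a$. The quadratic weight has mass $(\cosh a\tau)^{-1/2}\exp\{-au^2\tanh(a\tau)/2\}$. Under that weight, $r\mapsto u+B(\tau-r)$ is Gaussian with mean $u\cosh(ar)/\cosh(a\tau)$ and covariance

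$$
\frac{\cosh(ar)\sinh\{a(\tau-r')\}}{a\cosh(a\tau)},\qquad r\le r'.
$$

Tilting by the linear term shows that $K_y(u,\cdot)$ is the measure

$$
c_y\exp\{\beta_\tau\cdot u-\tfrac12u^\top A\tanh(A\tau)u\}\times\operatorname{Normal}\big(\zeta_\tau+\operatorname{sech}(A\tau)u,\ A^{-1}\tanh(A\tau)\big), \tag{S11}
$$

where

$$
\begin{aligned}
\zeta_\tau(y)&=\operatorname{sech}(A\tau)\int_0^\tau\cosh\{A(\tau-r)\}\,y(r)\,dr,\\
\beta_\tau(y)&=y(\tau)-\operatorname{sech}(A\tau)\int_0^\tau A\sinh(Ar)\,y(r)\,dr .
\end{aligned}
$$

The factor $c_y$ does not depend on $u$. For fixed $\tau$, it is continuous in $y$ for the uniform norm, and is bounded above and away from zero on bounded sets of paths.

We claim that, for every bounded continuous function $\psi$ of the rescaled parameter,

$$
\sup_z\big|e^{-e(z)}Q\psi(z)-K_{V_N}\psi(u)\big|\to0\quad\text{in probability}. \tag{S12}
$$

The window consists of a bounded number of blocks. By tightness and a subsequence argument, it suffices to consider deterministic sequences of datasets with three properties: $V_N$ converges uniformly to a continuous path $y$; $G_N(r)\to-rI$ uniformly; and the variables $\xi$ of these blocks are bounded. By Eqs. **S7** and **S11**, both terms in Eq. **S12** are then uniformly small for large $|u|$. So it is enough to prove convergence along states $z_N=(u_N,x_N)$ with $u_N\to u$.

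Realize the walk as $\sqrt\sigma W_i=B(\sigma i)$. With probability tending to one, no reflection occurs. On that event, the last sum in Eq. **S1** equals

$$
\sigma\sum_i\nabla e_{s+i-1,H}(\mu_{s+i-1},\theta_{s+i-1})\cdot Z_i+O\Big(\sigma^2\sum_i|Z_i|^2\Big).
$$

The first term is a martingale with variance $O(\sigma)$, and the remainder has mean $O(\sigma)$. Both tend to zero.

Writing $U_i=u_N+B(\sigma i)$, the first sum in Eq. **S1** equals

$$
\sqrt\sigma\sum_is_{s+i}\cdot U_i+\frac\sigma2\sum_iU_i^\top\nabla^2l_{s+i}(\hat\theta)U_i+O\big(\sqrt\sigma\max_i|U_i|^3\big).
$$

By summation by parts and the Itô isometry, the linear term converges in $L^2$ to $y(\tau)\cdot u+\int_0^\tau y(\tau-r)\cdot dB(r)$. The quadratic term converges to $-\frac12\int_0^\tau|A(u+B(r))|^2dr$, because $B$ is continuous and the $G_N$ converge with uniformly bounded variation.

Thus $F_{s,H}-e(z_N)$ converges in probability to the exponent defining $K_y$. Eq. **S2** and the first bound in Eq. **S6**, applied block by block with the Markov property, show that $e^{F_{s,H}}$ is bounded in $L^2$. The expectations therefore converge, which proves Eq. **S12**.

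*Step 3: Forgetting the start of the window.* We have $\pi_N(\psi)=\eta_s(Q\psi)/\eta_s(Q1)$. Since $\sigma s\to\infty$, the density of $\eta_s$ satisfies Eq. **S9** with $\Xi$ as in Eq. **S10**. In particular, $\eta_s(e^{e}K_{V_N}1)$ is bounded away from zero in probability.

By Eq. **S12**, $\pi_N(\psi)$ differs by $o_P(1)$ from the integral of $\psi$ against a mixture of the normal laws in Eq. **S11**, with $y=V_N$. The mixing law is proportional to

$$
\exp\{e(z)+\beta_\tau(V_N)\cdot u-\tfrac12u^\top A\tanh(A\tau)u\}\,\eta_s(dz).
$$

By Eq. **S9**, its mean of $|u|$ is at most $\exp\{C(\Xi+|\beta_\tau(V_N)|^2)\}$, with $C$ independent of $\tau$.

As $N\to\infty$, $\beta_\tau(V_N)\Rightarrow\beta_\tau(V)$, and

$$
\beta_\tau(V)=\operatorname{sech}(A\tau)\Big[V(\tau)+\int_0^\tau A\sinh(Ar)\{V(\tau)-V(r)\}\,dr\Big].
$$

In all three cases, $\mathbb E|V(r)-V(r')|^2\le C|r-r'|$. Since $\sinh(ar)/\cosh(a\tau)\le e^{-a(\tau-r)}$, the variable $\beta_\tau(V)$ is bounded in $L^2$, uniformly in $\tau$. The shift $\operatorname{sech}(A\tau)u$ is therefore negligible as $\tau\to\infty$. For bounded Lipschitz $\psi$ and $\varepsilon>0$, we conclude that

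$$
\lim_{\tau\to\infty}\limsup_{N\to\infty}\mathbb P\Big[\big|\pi_N(\psi)-\operatorname{Normal}(\zeta_\tau(V_N),A^{-1})(\psi)\big|>\varepsilon\Big]=0 .
$$

Also $\zeta_\tau(V_N)\Rightarrow\zeta_\tau(V)$ as $N\to\infty$, and $\zeta_\tau(V)\to\zeta$ in $L^2$ as $\tau\to\infty$. Applying these facts to a countable convergence-determining family of functions $\psi$ proves Eq. **7** in the weak topology. When $\omega<\infty$, Step 1 makes the convergence joint with that of the MLE.

Finally, Eq. **S9** at time $H$ gives $\pi_N(|u|^4)=O_P(1)$. This upgrades the convergence to the quadratic Wasserstein metric. ∎

## Proof of Theorem 4

There are at most $H^2$ intervals in $(0,H]$. By Lemma S2, there is a constant $C_1$ such that, with probability tending to one, $\Omega_N$ holds and all these intervals have $\xi\le\Xi:=C_1\log H$. Fix such data, and put $E=\{|u|\le2\}$. We claim that, for $0\le s\le t\le H$,

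$$
\eta_s(E)\ge\sigma^{d/2}e^{-C\Xi},\qquad\sup Q_{s,t}1\le e^{C\Xi}\inf_EQ_{s,t}1 .
$$

If $\sigma s>\delta$, the first inequality follows from Eq. **S9**. Otherwise it follows from Eq. **S6** and $\eta_0(|u|\le1)\ge c\sigma^{d/2}$.

If $\sigma(t-s)\le\delta$, the second inequality follows from Eq. **S6**. Otherwise, partition $(s,t]$ into blocks numbered forward from $s$. Eq. **S7** is symmetric in $u$ and $v$, so Lemma S4 applies to the transposed kernels with $p_m=1$. Then $p_0=Q_{s,t}1$, and Eq. **S9** gives the inequality.

Let $\mathcal Z_t=\eta_0Q_{0,t}1$, so that $\eta_s(Q_{s,t}1)=\mathcal Z_t/\mathcal Z_s$. Since $\sigma H\ge1$, the claim gives

$$
\sup Q_{s,t}1\le b\,\mathcal Z_t/\mathcal Z_s,\qquad b=H^C. \tag{S13}
$$

The rest is the standard martingale argument for unnormalized particle measures (14). Let $\eta_s^J$ be the empirical law of the particles after step $s$. Let $\mathcal Z_s^J$ be the product of the average particle weights up to that step. For fixed $t$ and $|\psi|\le1$, the sequence $\mathcal Z_s^J\eta_s^J(Q_{s,t}\psi)$, $0\le s\le t$, is a martingale with mean $\mathcal Z_t\eta_t(\psi)$.

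Its $s$th increment is the sum of a propagation error and a resampling error. Each is a centered average of $J$ conditionally independent terms. Before centering, these terms are bounded by

$$
\mathcal Z_{s-1}^J\,\sup g_s\,\sup Q_{s,t}1\le\epsilon^{-2}b\,\mathcal Z_t\,\mathcal Z_{s-1}^J/\mathcal Z_{s-1}.
$$

Here we used Eq. **S13** and $\sup g_s\le\epsilon^{-2}\mathcal Z_s/\mathcal Z_{s-1}$. Write $w_s=\mathbb E(\mathcal Z_s^J/\mathcal Z_s)^2$. Including the error of the initial sample, we obtain

$$
\mathbb E\Big|\frac{\mathcal Z_t^J}{\mathcal Z_t}\eta_t^J(\psi)-\eta_t(\psi)\Big|^2\le\frac{C_2b^2}J\Big(1+\sum_{s<t}w_s\Big). \tag{S14}
$$

Suppose that $J\ge3C_2b^2H$. Taking $\psi=1$ in Eq. **S14** shows by induction that $w_t\le2$ for all $t\le H$. Since

$$
|\eta_H^J(\psi)-\eta_H(\psi)|\le\Big|\frac{\mathcal Z_H^J}{\mathcal Z_H}\eta_H^J(\psi)-\eta_H(\psi)\Big|+\Big|\frac{\mathcal Z_H^J}{\mathcal Z_H}-1\Big|,
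$$

the expected error is at most $Cb\sqrt{H/J}$. For smaller $J$, the same bound holds because the error is at most 2. As $H\le2MN$, Eq. **10** follows for a suitable $p$.

Finally, $|u|^2\le C/\sigma\le CMN$. If $J\ge(MN)^{2p+3}$, the error in Eq. **10** tends to zero for each bounded function of $u$, and also for $|u|^2$. The rescaled empirical swarm therefore has the same Wasserstein limit as $\pi_N$, jointly with the MLE when $\omega<\infty$. The proof of Corollary 1 then applies to it without change. ∎
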